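\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}\def\RR{\mathbb R}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}
\def\cQ{\mathcal Q}\def\cS{\mathcal S}
\def\one{\mathbf 1}
\def\Ancrr{\textsc{Ancrr}}
\def\OPT{\textsc{Opt}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Black-box Reductions for Robust Discrete Optimization\\ When Negatively Correlated Roundings Merely Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that every point of the LP relaxation of a binary minimization problem has a negatively correlated rounding of ratio $\alpha$, but no procedure for sampling it is available. We show that, for uncertainty sets with a fixed number of generators, the best ratio attainable for the robust problem from a nominal solver is $\Theta(\alpha\log\alpha)$, whereas a sampler would give $O(\alpha)$. For covering problems in $n$ variables, a sampler of ratio $O(\alpha\log n)$ can be constructed, and this bound is also tight in the worst case. The lower bounds allow exponentially many calls to an exact solver.
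\end{abstract}

\section{Introduction}

In cost-robust optimization one looks for a solution that is cheap under every objective in a given uncertainty set. It is desirable to do this with the tools already available for the nominal problem, in which the objective is known. Elbassioni~\cite{E19} gave several such reductions, based on two black boxes. The first is an \emph{integrality gap verifier}, which rounds a fractional point against one linear objective. The second returns a random solution whose coordinates are \emph{negatively correlated} and whose marginals are at most $\alpha$ times the fractional point.

If only the marginals matter, the second box adds nothing to the first. By the theorem of Carr and Vempala~\cite{CV02}, whenever such roundings exist, an exact nominal solver suffices to sample them, with no loss in $\alpha$. In this paper we ask whether negative correlation behaves in the same way:
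\begin{quote}
\emph{If negatively correlated roundings are only known to exist, how much of their power can be recovered from an algorithm for the nominal problem?}
\end{quote}
We show that all of it can be recovered up to a logarithmic factor, and that this factor cannot be avoided.

\subsection{Verifiers and Roundable Relaxations}
We identify a binary vector with its support, and write $w(y)=w^Ty$. Logarithms are to base $2$. Let $\cS\subseteq\{0,1\}^n$, $n\ge2$, be the set of feasible solutions. It is \emph{covering} if it is closed under taking supersets. Let $\cQ$ be a rational polytope with $\cS\subseteq\cQ\subseteq[0,1]^n$, over which linear programs, possibly with additional constraints, can be solved in polynomial time. A \emph{$\beta$-verifier} is a polynomial-time algorithm that maps $c\in\RR^n_+$ and $x\in\cQ$ to some $\widehat x\in\cS$ with $c^T\widehat x\le\beta c^Tx$. Given an exact nominal solver, we may take $\cQ=\conv(\cS)$ and $\beta=1$; see~\cite{GLS93}.

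\begin{definition}[\cite{E19}]
An \emph{$\alpha$-\Ancrr} (approximate negatively correlated randomized rounding) of $x\in\cQ$ is a random $\widehat x\in\cS$ such that $\EE[\widehat x]\le\alpha x$ and
\begin{equation}\label{nc}
\Pr[S\subseteq\widehat x]\le\prod_{i\in S}\Pr[i\in\widehat x]\qquad\text{for all }S\subseteq[n].
\end{equation}
An \emph{$\alpha$-\Ancrr\ verifier} samples an $\alpha$-\Ancrr\ of any given $x\in\cQ$ in polynomial time.
\end{definition}

\begin{definition}
For $p\in\RR^n_+$, a random set $Y$ is \emph{$p$-spread} if $\Pr[S\subseteq Y]\le\prod_{i\in S}p_i$ for all $S\subseteq[n]$. The pair $(\cS,\cQ)$ is \emph{$\alpha$-roundable} if for every $x\in\cQ$ there exists an $\alpha x$-spread random member of $\cS$.
\end{definition}

An $\alpha$-\Ancrr\ of $x$ is $\alpha x$-spread. Our algorithms assume only $\alpha$-roundability, for a known $\alpha\ge2$. Our hard instances have the stronger property that every point has an $\alpha$-\Ancrr.

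\subsection{Examples}
The spanning sets of a matroid are $1$-roundable with respect to their convex hull~\cite{CVZ10}. Suppose that two covering families are $\alpha_1$- and $\alpha_2$-roundable with respect to their convex hulls. Then their intersection and their union are $(\alpha_1+\alpha_2)$-roundable. For the intersection, take the union of two independent roundings. For the union, write $x=a_1x^1+a_2x^2$ with $x^j$ in the $j$th hull, and round an $x^j$ with $a_j\ge\alpha_j/(\alpha_1+\alpha_2)$. Hence every monotone formula with $q$ leaves, each a matroid spanning condition, defines a $q$-roundable problem. This rounding uses the formula, which a solver for $\cS$ does not reveal.

A small integrality gap does not imply roundability. Consider {\sc ShortestPath} on $b$ parallel paths of length $\ell$, and let $x=\one/b$. An $\alpha x$-spread solution requires $b(\alpha/b)^\ell\ge1$. For $\ell=\lceil\log b\rceil$ this gives $\alpha=\Omega(n/\log n)$.

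\subsection{Robust Discrete Optimization Problems}
As in~\cite{E19}, the uncertainty set is described by a nominal vector $c^0\in\RR^n_+$, \emph{generators} $c^1,\ldots,c^k\in\RR^n_+$, and a compact convex set $\cD\subseteq\RR^k_+$:
\begin{equation}\label{rob}
\cC=\Big\{c^0+\sum_{r=1}^k\delta_rc^r:\ \delta\in\cD\Big\},\qquad \OPT_R=\min_{y\in\cS}\max_{c\in\cC}c^Ty.
\end{equation}
We assume that the convex function $\max_{c\in\cC}c^Tx$ can be evaluated, and minimized over any face of $\cQ$, to within a factor of $2$ in polynomial time. This covers polyhedral and ellipsoidal $\cD$. The special case $\cC=\conv\{c^1,\ldots,c^k\}$ is that of \emph{$k$ scenarios}. An algorithm is \emph{$\rho$-robust-with-high-probability} if, with probability $1-o(1)$, it returns $\widehat x\in\cS$ with $\max_{c\in\cC}c^T\widehat x\le\rho\cdot\OPT_R$.

\subsection{Summary of Main Results}
Table~\ref{tab} lists what can be done for an $\alpha$-roundable pair with a $\beta$-verifier. The lower bounds all come from Theorem~\ref{t-lower}. They hold for covering sets with an exact solver.

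\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}\hline
$\cS$&Task&Guarantee&Lower bound\\\hline\hline
Binary&robust problem, $k$ scenarios&$O(\alpha\log(k\alpha\beta))$ (Theorem~\ref{t-scen})&$\Omega(\alpha\log\alpha)$, at $k=\Theta(\alpha\log\alpha)$\\\hline
Binary&robust problem, any $\cD$; $k,\alpha,\beta$ fixed&$O(\alpha\log\alpha)$ (Theorem~\ref{t-fixed})&$\Omega(\alpha\log\alpha)$, at $k=\Theta(\alpha\log\alpha)$\\\hline
Covering&\Ancrr\ verifier&$O(\alpha\log n)$ (Theorem~\ref{t-ancrr})&$\Omega(\alpha\log n)$, at $\alpha=n^{\Theta(1)}$\\\hline
\end{tabular}
\caption{Ratios obtainable from the existence of roundings.}\label{tab}
\end{table}

The main result is the second row. Its ratio does not depend on $n$, $k$, $\beta$ or the shape of $\cD$. The same ratio is attained in polynomial time for every $k$ when individual costs are small (Theorem~\ref{t-round}). With an $\alpha$-\Ancrr\ verifier, the ratio in this row drops to $O(\alpha)$ (Remark~\ref{r-sampler}). Thus such a verifier is a strictly stronger black box than an exact solver, even on problems for which the roundings exist. We do not know whether the $\log n$ in the third row is needed when $\alpha$ is constant.

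\subsection{Some Related Work}
Given an $\alpha$-\Ancrr\ verifier, the reductions in~\cite{E19} attain the ratio $O(\alpha\sqrt{\omega k\log k})$ for polyhedral and ellipsoidal $\cD$, where $\omega$ measures the width of $\cC$. With only an exact solver, the standard guarantee for $k$ scenarios is $k$; see~\cite{ABV09}. Buchheim~\cite{B20} proved oracle lower bounds for the robust problem with no assumption on $\cS$. Negatively correlated roundings have been designed for particular structures, such as cardinality constraints~\cite{S01} and matroids~\cite{CVZ10}, and spread roundings for covering integer programs~\cite{CHS}. We are not aware of earlier work that uses only their existence to obtain approximation algorithms.

Spread distributions are central to the work on sunflowers~\cite{ALWZ21} and on the Kahn--Kalai conjecture~\cite{FKNP21,PP24}; see~\cite{DG26} for non-uniform versions. We rely on Pham's sharp selector theorem~\cite{P24}, which strengthens the Kahn--Kalai theorem. More recently, Li~\cite{L26} and Fang and Wang~\cite{FW26} obtained couplings of spread measures with product measures. These are existence statements, and Theorem~\ref{t-lower} limits how far a black-box algorithm can imitate the spread measure itself.

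\medskip
\noindent{\bf Outline of the techniques.} The algorithms never sample the promised rounding. They sample elements independently, and the promise shows that the sample can be completed cheaply. For one objective this is Pham's theorem. A concentration argument extends it to all generators at once, provided that the completion may be fractional. We can then re-solve the LP and halve all residual costs in every round, in the spirit of iterative randomized rounding~\cite{BGRS13} and matroid sampling~\cite{K98}. Theorem~\ref{t-ancrr} is a short consequence of the fractional Kahn--Kalai theorem; the additional point is to obtain feasibility and~\eqref{nc} exactly. For the lower bound we hide good solutions at random, as in~\cite{SF11}. The difficulty is that the hidden solutions must supply a rounding of \emph{every} fractional point, while being optimal for almost no objective that an algorithm can name.

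\section{Robust-with-high-probability Approximation Algorithms}

We write $X\sim\Pi(p)$ if $X$ contains each $i$ independently with probability $\min\{1,p_i\}$. Such an $X$ is $p$-spread. Note also that conditioning a $p$-spread set on an event of probability at least $1/2$ gives a $2p$-spread set. The following Chernoff bound is standard; cf.~\cite{PS97}.

\begin{fact}\label{f-ch}
If $Y$ is $p$-spread, $w\in[0,\zeta]^n$ and $u\ge0$, then $\Pr[w(Y)\ge2w^Tp+u]\le e^{-u/\zeta}$.
\end{fact}
\noindent Indeed, expanding the product gives $\EE\prod_i\big(1+(e^{w_i/\zeta}-1)Y_i\big)\le\prod_i(1+2p_iw_i/\zeta)\le e^{2w^Tp/\zeta}$, and Markov's inequality applies.

A family $\cH$ is \emph{$p_0$-small} if there is a family $\cG$ with $\sum_{G\in\cG}p_0^{|G|}\le1/2$ such that every member of $\cH$ contains a member of $\cG$.

\begin{theorem}[{\cite[Theorem 1.4]{P24}}]\label{t-pham}
There is an absolute constant $C$ with the following property. Let $p_0\in(0,1)$, and let $\cH$ be a family of subsets of a finite set that is not $p_0$-small. For each $H\in\cH$, let $\lambda_H$ be a probability vector supported on $H$. Let $t\ge1$ be an integer and $X\sim\Pi(Ctp_0\one)$. Then, with probability at least $1-2^{-t-1}$, some $H\in\cH$ has $\lambda_H(H\setminus X)\le2^{-t}$.
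\end{theorem}

We may assume that $C$ is a positive integer, and we put $K:=2C$. The usual cloning argument gives a non-uniform version.

\begin{lemma}\label{l-sample}
Let $\cF$ be the set of values taken by a $p$-spread random set $Y$. Let $w\in\RR^n_+$ satisfy $w(y)\le\omega$ for all $y\in\cF$. Let $t\ge1$ be an integer and $X\sim\Pi(Ktp)$. Then, with probability at least $1-2^{-t-1}$, some $y\in\cF$ has $w(y\setminus X)\le2^{-t}\omega$.
\end{lemma}
\begin{proof}
We may assume that $w(y)>0$ for all $y\in\cF$, and discard the elements with $p_i=0$. Choose $0<p_0<\min\{1/(Ct),\min_ip_i\}$, and replace each $i$ by $m_i:=\lceil p_i/p_0\rceil\le2p_i/p_0$ copies. Let $\cH$ consist of the sets obtained from some $y\in\cF$ by choosing one copy of each element. In such a set, give the copy of $i$ weight $w_i/w(y)$.

Choosing the copies independently and uniformly turns $Y$ into a $p_0\one$-spread member of $\cH$. By the union bound, $\cH$ is not $p_0$-small, so Theorem~\ref{t-pham} applies. The events that some copy of $i$ is sampled are independent, and have probabilities at most $\min\{1,m_iCtp_0\}\le\min\{1,Ktp_i\}$. The lemma follows by monotonicity.
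\end{proof}

\subsection{An Algorithm for Scenario Uncertainty}
\begin{theorem}\label{t-scen}
Let $(\cS,\cQ)$ be $\alpha$-roundable, with a $\beta$-verifier, and let $\cC=\conv\{c^1,\ldots,c^k\}$. Then there is a polynomial-time $O(\alpha\log(k\alpha\beta))$-robust-with-high-probability algorithm.
\end{theorem}
\begin{proof}
Guess the largest value $\theta$ of $c^r_i$ over all $r$ and all elements $i$ of an optimal solution. Minimize $\max_r(c^r)^Tx$ over the $x\in\cQ$ that vanish wherever $\max_rc^r_i>\theta$. Let $x$ be a minimizer and $z$ its value, so that $\max\{z,\theta\}\le\OPT_R$. Put $w:=\sum_rc^r$. If $z=0$, the verifier applied to $(w,x)$ returns a solution of cost $0$. Otherwise, scale the costs so that $\max\{z,\theta\}=1$.

Let $Y\in\cS$ be $\alpha x$-spread. By Markov's inequality, $w(Y)\le2k\alpha$ with probability at least $1/2$, and we condition on this event. Put $t:=\lceil\log(2k\alpha\beta)\rceil$ and $L:=2Kt\alpha$, and sample $X\sim\Pi(Lx)$. By Lemma~\ref{l-sample}, with probability at least $3/4$, some $y\in\cS$ has $w(y\setminus X)\le1/\beta$. In this case, solving the LP whose objective is $0$ on $X$ and $w$ elsewhere, and then calling the verifier, gives $\widehat x\in\cS$ with $w(\widehat x\setminus X)\le1$.

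By Fact~\ref{f-ch}, with probability at least $3/4$ we have $c^r(X)\le2L+\ln(4k)$ for all $r$. So with probability at least $1/2$, we get $c^r(\widehat x)\le2L+\ln(4k)+1$ for all $r$. We repeat $n$ times for each guess and return the best solution found.
\end{proof}

\subsection{A Ratio Independent of the Number of Generators}
The factor $\log k$ above arose because the $k$ residual costs were added together. The next lemma reduces all of them simultaneously. Its proof uses Talagrand's convex distance inequality in the following form.

\begin{fact}[{\cite[Theorem 4.1.1]{T95}}]\label{f-tal}
Let $\cE,\cE'$ be events under a product measure on $\{0,1\}^n$. Suppose that for each $X\in\cE$ there is $a\in\RR^n_+$ with $\|a\|_2\le\sigma$ such that $a(X\triangle X')\ge\theta$ for all $X'\in\cE'$. Then $\Pr[\cE]\Pr[\cE']\le e^{-\theta^2/(4\sigma^2)}$.
\end{fact}

In this subsection, put
\[
t:=\lceil\log(24\alpha)\rceil,\qquad L:=2Kt\alpha=O(\alpha\log\alpha),\qquad \zeta:=\frac1{2^{13}k\alpha^2}.
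\]

\begin{lemma}\label{l-half}
Let $(\cS,\cQ)$ be $\alpha$-roundable and $x\in\cQ$. Let $w^1,\ldots,w^k\in[0,\zeta]^n$ satisfy $(w^r)^Tx\le1$ for all $r$, and let $X\sim\Pi(Lx)$. With probability at least $1/2$, there is $x'\in\cQ$ with $\supp(x')\subseteq\supp(x)$ such that
\begin{equation}\label{half}
w^r(X)\le3L\quad\text{and}\quad\sum_{i\notin X}w^r_ix'_i\le\frac12\qquad\text{for all }r.
\end{equation}
\end{lemma}
\begin{proof}
By Fact~\ref{f-ch}, the first condition fails for some $r$ with probability at most $ke^{-L/\zeta}\le1/4$. Similarly, an $\alpha x$-spread $Y\in\cS$ satisfies $\max_rw^r(Y)\le3\alpha$ with probability at least $3/4$. Condition $Y$ on this event, so that it becomes $2\alpha x$-spread, and let $\cF$ be its set of values. Every $y\in\cF$ is contained in $\supp(x)$. For a probability vector $\pi\in\RR^k$, define
\[
w^\pi:=\sum_r\pi_rw^r,\qquad\phi_\pi(X):=\min_{y\in\cF}w^\pi(y\setminus X).
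\]

\begin{claim}\label{c-conc}
For each fixed $\pi$, $\Pr[\phi_\pi(X)>1/4]\le2e^{-10k\alpha}$.
\end{claim}
\begin{proof}
Let $\cE:=\{\phi_\pi\le1/8\}$ and $\cE':=\{\phi_\pi>1/4\}$. As $2^{-t}\cdot3\alpha\le1/8$, Lemma~\ref{l-sample} gives $\Pr[\cE]\ge1/2$. Given $X\in\cE$, let $y\in\cF$ attain $\phi_\pi(X)$, and put $a_i:=w^\pi_iy_i$. Then $\|a\|_2^2\le\zeta w^\pi(y)\le3\alpha\zeta$. For every $X'\in\cE'$,
\[
\tfrac14<w^\pi(y\setminus X')\le w^\pi(y\setminus X)+a(X\setminus X')\le\tfrac18+a(X\triangle X').
\]
Fact~\ref{f-tal} now yields $\Pr[\cE']\le2e^{-1/(768\alpha\zeta)}\le2e^{-10k\alpha}$.
\end{proof}

We have $|\phi_\pi-\phi_{\pi'}|\le3\alpha\|\pi-\pi'\|_1$. By the usual volume bound, the simplex has an $\ell_1$-net of radius $1/(12\alpha)$ and size at most $(1+24\alpha)^k$. Apply Claim~\ref{c-conc} to the points of this net. Except with probability $2(1+24\alpha)^ke^{-10k\alpha}\le1/4$, we get $\phi_\pi(X)\le1/2$ for \emph{all} $\pi$. By the minimax theorem, some $x'\in\conv(\cF)\subseteq\cQ$ then satisfies the second condition in~\eqref{half}.
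\end{proof}

For $x\in\cQ$, let $c^r_{\max}(x):=\max\{c^r_i:\ 0<x_i<1\}$, which is taken to be $0$ if $x$ is integral.

\begin{theorem}\label{t-round}
Let $(\cS,\cQ)$ be $\alpha$-roundable, with a $\beta$-verifier, and put $B:=\lceil2^{13}k^2\alpha^2\beta\rceil$. Given $x\in\cQ$ and $c^1,\ldots,c^k\in\RR^n_+$, one can find in polynomial time, with probability at least $1-2^{-n}$, a solution $\widehat x\in\cS$ such that
\[
(c^r)^T\widehat x\le O(\alpha\log\alpha)\cdot\big((c^r)^Tx+B\,c^r_{\max}(x)\big)\qquad\text{for all }r.
\]
\end{theorem}
\begin{proof}
Let $I:=\supp(x)$ and $W_0:=\{i:x_i=1\}$. The output will be a subset of $I$, so we may ignore any $c^r$ that vanishes on $I$. Scale each of the others so that $(c^r)^Tx+Bc^r_{\max}(x)=1$. Then $c^r(W_0)\le1$, and $c^r_i\le1/B$ for $i\in I\setminus W_0$.

Put $\ell:=\lceil\log(k\beta)\rceil$ and $x^0:=x$. We construct sets $W_0\subseteq W_1\subseteq\cdots\subseteq W_\ell\subseteq I$, and points $x^j\in\cQ$ supported in $I$, such that
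\begin{equation}\label{inv}
\sum_{i\notin W_j}c^r_ix^j_i\le2^{-j}\qquad\text{for all }r.
\end{equation}
This holds for $j=0$. For $j<\ell$, let $w^r$ equal $2^jc^r$ on $I\setminus W_j$ and $0$ elsewhere. Its entries are at most $k\beta/B\le\zeta$, and $(w^r)^Tx^j\le1$ by~\eqref{inv}. Thus Lemma~\ref{l-half} applies to $x^j$. Sample $X\sim\Pi(Lx^j)$, and look for a point $x'$ as in the lemma by linear programming. With $n+\ell$ trials per round, all rounds succeed with probability at least $1-2^{-n}$. Setting $W_{j+1}:=W_j\cup X$ and $x^{j+1}:=x'$ maintains~\eqref{inv}, and gives
\[
c^r(W_{j+1}\setminus W_j)\le3L\cdot2^{-j}.
\]

Finally, let $c$ equal $0$ on $W_\ell$, $\sum_rc^r$ on $I\setminus W_\ell$, and $2$ outside $I$. Then $c^Tx^\ell\le k2^{-\ell}\le1/\beta$, so the verifier returns $\widehat x\in\cS$ with $c^T\widehat x\le1$. It follows that $\widehat x\subseteq I$ and $c^r(\widehat x)\le c^r(W_\ell)+1\le6L+2$ for all $r$.
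\end{proof}

The additive term can be removed by the standard device of guessing the most expensive elements.

\begin{theorem}\label{t-fixed}
Let $(\cS,\cQ)$ be $\alpha$-roundable, with a $\beta$-verifier, and let $\cC$ be as in~\eqref{rob}. Then there is an $O(\alpha\log\alpha)$-robust-with-high-probability algorithm whose running time is $n^{O(k^3\alpha^2\beta)}$ times a polynomial in the input size. The constant in the ratio is absolute.
\end{theorem}
\begin{proof}
Let $B$ be the number in Theorem~\ref{t-round} for the $k+1$ vectors $c^0,\ldots,c^k$. For each $G\subseteq[n]$ with $|G|\le(k+1)B$, let $\cQ_G$ be the face of $\cQ$ defined by
\[
x_i=1\ \text{ for }i\in G,\qquad x_i=0\ \text{ for those }i\notin G\text{ with }Bc^r_i>c^r(G)\text{ for some }r.
\]
If $\cQ_G\ne\emptyset$, find a $2$-approximate minimizer $x$ of $\max_{c\in\cC}c^Tx$ over $\cQ_G$, and round it by Theorem~\ref{t-round}. As $Bc^r_{\max}(x)\le c^r(G)\le(c^r)^Tx$, we get $(c^r)^T\widehat x\le O(\alpha\log\alpha)(c^r)^Tx$ for all $r$. Since $\cD\subseteq\RR^k_+$, the same inequality holds for every $c\in\cC$. We return the best solution found.

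It remains to check that an optimal solution $y^*$ lies in one of the faces. If $|y^*|\le B$, take $G=y^*$. Otherwise, let $G$ be the union over $r$ of the $B$ elements of $y^*$ that are most expensive under $c^r$. Then $Bc^r_i\le c^r(G)$ for all $r$ and all $i\in y^*\setminus G$, and so $y^*\in\cQ_G$.
\end{proof}

\begin{remark}\label{r-sampler}
If an $\alpha$-\Ancrr\ verifier is available, it can replace Theorem~\ref{t-round} in this proof. Apply Fact~\ref{f-ch} to the fractional coordinates of $x$. With probability at least $1/2$, we get $(c^r)^T\widehat x\le2\alpha(c^r)^Tx+c^r_{\max}(x)\ln(2k+2)\le(2\alpha+1)(c^r)^Tx$ for all $r$. After repetition, this gives the ratio $O(\alpha)$.
\end{remark}

\section{An \Ancrr\ Verifier for Covering Problems}

Independent sampling satisfies~\eqref{nc} with equality, but may produce an infeasible set. Conditioning on feasibility may violate~\eqref{nc} slightly. We repair this by adding at most one further element.

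\begin{theorem}\label{t-ancrr}
If $\cS$ is covering and $(\cS,\cQ)$ is $\alpha$-roundable, then there is an $O(\alpha\log n)$-\Ancrr\ verifier. It uses only linear programming over $\cQ$.
\end{theorem}
\begin{proof}
A set $W$ belongs to $\cS$ if and only if some point of $\cQ$ vanishes outside $W$, because a spread rounding of such a point is contained in $W$. So membership in $\cS$ can be tested in polynomial time.

Let $N$ be the least power of two with $N\ge n$. Put $\delta:=1/(24N^2)$ and $\lambda:=K\alpha\lceil\log(1/\delta)\rceil$. Given $x\in\cQ$, let $I:=\supp(x)$. For $i\in I$, round $\min\{1,\lambda x_i\}$ up to a power of two $q_i$, and put $q_i:=0$ for $i\notin I$. Lemma~\ref{l-sample} with $w=\one$ and $\omega=n$ shows that $X\sim\Pi(q)$ lies in $\cS$ with probability at least $1-\delta$. In particular, $I\in\cS$.

Draw $T:=1+\sum_{i\in I}\log(1/q_i)$ independent copies of $X$. Let $Z$ be the first one that lies in $\cS$, or $Z:=I$ if there is none. Independently, let $U=\{i\}$ with probability $q_i/N$ for each $i$, and $U=\emptyset$ with the remaining probability. The output is $\widehat x:=Z\cup U$. It always lies in $\cS$, and can be sampled exactly with polynomially many fair coins.

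\begin{claim}\label{c-Z}
We have $\Pr[i\in Z]\ge q_i$ for all $i$, and $\Pr[Z\in\cE]\le(1+3\delta)\Pr[X\in\cE]$ for every covering family $\cE$.
\end{claim}
\begin{proof}
The law of $Z$ is a mixture of the law of $X$ given $X\in\cS$, and the point mass at $I$, which has weight at most $\delta^T$. The first assertion follows from Harris' inequality, by which two increasing events under a product measure are non-negatively correlated. For the second, both sides vanish if $I\notin\cE$. Otherwise $\Pr[X\in\cE]\ge\prod_{i\in I}q_i\ge\delta^{T-1}$, and hence
\[
\Pr[Z\in\cE]\le\frac{\Pr[X\in\cE]}{1-\delta}+\delta^T\le(1+3\delta)\Pr[X\in\cE].\qedhere
\]
\end{proof}

Put $\epsilon_i:=(1-q_i)/N$. By Claim~\ref{c-Z},
\[
q_i(1+\epsilon_i)\le\Pr[i\in\widehat x]\le3q_i\le6\lambda x_i,
\]
which gives the required bound on the marginals. Coordinates with $q_i\in\{0,1\}$ are constant. So it suffices to check~\eqref{nc} when $|S|\ge2$ and $0<q_i\le1/2$ for all $i\in S$. Applying Claim~\ref{c-Z} for each value of $U$, we get
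\[
\Pr[S\subseteq\widehat x]\le(1+3\delta)\Pr[S\subseteq X\cup U]=(1+3\delta)\Big(1+\sum_{i\in S}\epsilon_i\Big)\prod_{i\in S}q_i\le\Big(1+\sum_{i\in S}\epsilon_i+6\delta\Big)\prod_{i\in S}q_i.
\]
For distinct $i,j\in S$ we have $\epsilon_i\epsilon_j\ge1/(4N^2)=6\delta$. The right-hand side is therefore at most $\prod_{i\in S}q_i(1+\epsilon_i)\le\prod_{i\in S}\Pr[i\in\widehat x]$.
\end{proof}

\section{A Matching Lower Bound}

We now let the algorithm access $\cS$ through an oracle that returns a minimizer of $c^Ty$ over $\cS$, for any $c\in\RR^n$. Its other computation is unrestricted. For $\cQ=\conv(\cS)$, this oracle is a $1$-verifier, and polynomially many calls to it simulate linear programming over $\cQ$.

\begin{theorem}\label{t-lower}
Let $d\ge16$ be even, $k:=16^d$ and $\alpha:=24k/d$. Let $s\ge k^2$ be a multiple of $dk$, and let $n:=ks$. Partition $[n]$ into blocks $V_1,\ldots,V_k$ of size $s$, and let $\cC$ be the convex hull of their incidence vectors. For every randomized algorithm that makes at most $e^{s/k}$ calls, there are a covering set $\cS$ and an oracle for it such that:
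\begin{itemize}
\item[(i)] every point of $\conv(\cS)$ has an $\alpha$-\Ancrr;
\item[(ii)] the algorithm returns $\widehat x\in\cS$ with $\max_{c\in\cC}c^T\widehat x<2^{-14}k\cdot\OPT_R$ with probability at most $4e^{-s/k}$;
\item[(iii)] the point $\one/k$ lies in $\conv(\cS)$, and the output of the algorithm is not a $(k/16)$-\Ancrr\ of it.
\end{itemize}
\end{theorem}

Here $k=\Theta(\alpha\log\alpha)$, and consecutive values of $\alpha$ are within a constant factor of each other. Fixing $d$ and letting $s\to\infty$ shows that improving the order of the ratio in Theorem~\ref{t-fixed} requires $2^{\Omega(n)}$ calls. For $s=dk^2$ we have $k=\Theta(\alpha\log n)$, so improving the order of the ratio in Theorem~\ref{t-ancrr} requires at least $e^{n^{1/3}}$ calls.

\begin{proof}
Put
\[
R:=8^d,\qquad m:=s/d,\qquad h:=\lceil k/(2d)\rceil,\qquad v:=4k/R\le h/2,\qquad\gamma:=2^{-11}.
\]

\noindent{\bf The instance.} For each block, choose $2s$ independent uniformly random partitions into $m$ parts of size $d$. A \emph{transversal} of the block consists of one element from each part of one of these partitions. Define the following objects.
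\begin{itemize}
\item $\cA$ consists of the sets that contain at least $(1-\gamma)s$ elements of some block.
\item $\cB$ consists of the sets formed by $s/2$ elements from each of $v$ distinct blocks.
\item $\cH$ consists of the unions of transversals of $h$ distinct blocks.
\item $y^*$ consists of $2^{12}s/k$ elements from each block, chosen uniformly and independently of the other choices.
\end{itemize}
For a family $\cF$, let $\cF^+:=\{y:\ R\,|y'\setminus y|\le|y|\text{ for some }y'\in\cF\}$. This is a covering family containing $\cF$. Let
\[
\cS_0:=\cA\cup\cB^+,\qquad\cS:=\cS_0\cup\cH^+\cup\{y:\ y\supseteq y^*\}.
\]
The family $\cS_0$ is deterministic, and it is all that the algorithm will see. The solution $y^*$ has small robust cost, and is masked by $\cA$. The family $\cH$ supplies roundings for the points of $\conv(\cA)$, and is masked by $\cB$. The operation $\cF\mapsto\cF^+$ makes these last two families roundable themselves.

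Call the instance \emph{good} if, for every block $V_j$ and every $E\subseteq V_j$ with $|E|\le2\gamma s$, some partition of $V_j$ has at most $2m/k$ parts with $d/2$ or more elements in $E$. A given part has $d/2$ or more elements in $E$ with probability at most $2^d(2\gamma)^{d/2}=1/k$. By Markov's inequality, each partition is suitable for $E$ with probability at least $1/2$. So the instance is good with probability at least $1-k2^s2^{-2s}\ge1/2$.

\medskip
\noindent{\bf Existence of the roundings.} We use Srinivasan's dependent rounding~\cite{S01}: for every $p\in[0,1]^n$, there is a random set with marginals $p$ that satisfies~\eqref{nc} and always has at least $\lfloor\sum_ip_i\rfloor$ elements.

\begin{claim}\label{c-exist}
In a good instance, every point of $\conv(\cS)$ has an $\alpha$-\Ancrr.
\end{claim}
\begin{proof}
Every such point dominates $x/3$ for some $x$ in the convex hull of one of the three families $\{y:y\supseteq y^*\}$, $(\cB\cup\cH)^+=\cB^+\cup\cH^+$, and $\cA$. It suffices to find an $(8k/d)$-\Ancrr\ of $x$. For the first family, output $y^*$.

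For the second family, let
\[
f(y):=|y|-R\min_{y'\in\cB\cup\cH}|y'\setminus y|,
\]
so that $(\cB\cup\cH)^+=\{y:f(y)\ge0\}$. The function $f$ is integer-valued, and adding an element increases it by $1$ or by $R+1$. Let $J:=\{i:x_i\ge1/(R+1)\}$. Every $y$ in the family satisfies $0\le f(y\cup J)\le f(J)+(R+1)|y\setminus J|$. Averaging gives $\sum_{i\notin J}(R+1)x_i\ge-f(J)$. Hence dependent rounding of $(R+1)x$ outside $J$ selects at least $-f(J)$ elements, and together with $J$ these form a member of the family. This is an $(R+1)$-\Ancrr, and $R+1\le8k/d$.

For the third family, write $x$ as a convex combination $\sum_ja_jx^j$, where $x^j\in[0,1]^n$ and $\sum_{i\in V_j}x^j_i\ge(1-\gamma)s$. If $a_j\ge d/k$ for some $j$, dependent rounding of $x^j$ gives a member of $\cA$ with marginals at most $(k/d)x$.

Otherwise, the blocks with $a_j\ge1/(2k)$ have total weight at least $1/2$, so there are at least $h$ of them. Fix $h$ such blocks. For each of them, the set $E_j:=\{i\in V_j:x^j_i<1/2\}$ has size at most $2\gamma s$, and $x_i\ge1/(4k)$ on $V_j\setminus E_j$. Take a partition of $V_j$ that is suitable for $E_j$. From every part with fewer than $d/2$ elements in $E_j$, choose one element outside $E_j$, uniformly and independently. The resulting set $y$ satisfies~\eqref{nc}, and its marginals are at most $(8k/d)x$, since each non-zero marginal is at most $2/d$. It can be extended to a member of $\cH$ by adding at most $2hm/k$ elements. As $R\cdot2hm/k\le hm/2\le|y|$, we have $y\in\cH^+$.
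\end{proof}

\noindent{\bf What the oracle reveals.} In the next claim we do not condition on the instance being good.

\begin{claim}\label{c-hide}
For each fixed $c\in\RR^n$, we have $\min_{y\in\cS}c^Ty=\min_{y\in\cS_0}c^Ty$ with probability at least $1-e^{-2s/k}$.
\end{claim}
\begin{proof}
Both families are covering, so replacing the negative entries of $c$ by $0$ changes both minima by the same amount. We may thus assume that $c\ge0$.

We first compare $y^*$ with $\cA$. Let $\sigma$ be the minimum, over the blocks, of the $(1-\gamma)s$-th smallest cost in the block. Some member of $\cA$ costs at most $\sigma s$. Every block has at least $\gamma s$ elements of cost at least $\sigma$, so $y^*$ contains at least $2s$ such elements in expectation. By the Chernoff bound, which also holds for sampling without replacement~\cite{H63}, it contains at least $s$ of them except with probability $e^{-s/4}$. In that case $c^Ty^*\ge\sigma s$.

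Next we compare $\cH^+$ with $\cB$. Let $W_j$ consist of the $s/2$ cheapest elements of $V_j$, and let $\tau_j$ be the largest cost in $W_j$. Let $\tau$ be the $v$-th smallest of the $\tau_j$. Some member of $\cB$ costs at most $\tau vs/2=2\tau n/R$.

Expose the first $m/4$ parts of a random partition of $V_j$, one element at a time. Each element falls outside $W_j$ with conditional probability at least $1/4$. So each of these parts avoids $W_j$ with conditional probability at least $4^{-d}$. By the Chernoff bound, at least $4^{-d}m/8$ parts avoid $W_j$, except with probability $\exp(-4^{-d}m/32)\le e^{-4s/k}$. Suppose that this holds for all $2n$ partitions. A member of $\cH$ uses at least $h-v\ge h/2$ blocks with $\tau_j\ge\tau$. Hence the number of its elements of cost at least $\tau$ is at least
\[
\frac h2\cdot\frac{4^{-d}m}8\ge\frac{4^{-d}n}{32d^2}\ge\frac{3n}R,
\]
where we used $2^d\ge96d^2$. A member of $\cH^+$ misses at most $n/R$ elements of some member of $\cH$, and so costs at least $2\tau n/R$.

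As $s/k\ge k$, we have $2n\le2(s/k)^3\le e^{s/k}$. The total failure probability is at most $e^{-s/4}+2ne^{-4s/k}\le e^{-2s/k}$.
\end{proof}

Let the oracle return the lexicographically first minimizer over $\cS_0$ whenever it is optimal over $\cS$. Fix the coins of the algorithm, and run it with $\cS_0$ in place of $\cS$. This determines its queries and its output $\widehat x$, independently of the instance. Append the query $\one-\widehat x$. If the conclusion of Claim~\ref{c-hide} holds for all these queries, then the run on $\cS$ is identical. Moreover, if $\widehat x\in\cS$, then the last query has minimum $0$ over $\cS$ and hence over $\cS_0$, which means that $\widehat x\in\cS_0$.

By the union bound, the output lies in $\cS\setminus\cS_0$ with probability at most $2e^{-s/k}$. Conditioning on a good instance at most doubles this bound. Therefore there is a good instance on which, over the coins of the algorithm,
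\begin{equation}\label{seen}
\Pr[\widehat x\in\cS\setminus\cS_0]\le4e^{-s/k}.
\end{equation}
Part (i) holds for this instance by Claim~\ref{c-exist}.

Every member of $\cS_0$ has at least $s/4$ elements in some block. This is clear for $\cA$, while a member of $\cB^+$ has at least $vs/2-n/R=vs/4$ elements in some $v$ blocks. On the other hand, $y^*$ shows that $\OPT_R\le2^{12}s/k$. So (ii) follows from~\eqref{seen}.

Finally, $\one/k$ is the average of the blocks, which belong to $\cA$. A $(k/16)$-\Ancrr\ of this point is $(\one/16)$-spread. By Fact~\ref{f-ch}, it has $s/4$ or more elements in some block with probability at most $ke^{-s/8}<1/2$. It therefore lies in $\cS\setminus\cS_0$ with probability more than $1/2$, and (iii) follows from~\eqref{seen}.
\end{proof}

\begin{remark}
At a single point, the loss of $\log n$ occurs even when a lossless rounding exists. Take $s=dk^2$, so that $d=\Theta(\log n)$. Fix one partition of each block, and choose a uniform element from each part independently. This is a $1$-\Ancrr\ of $\one/d$. However, a $(d/16)$-\Ancrr\ of $\one/d$ is $(\one/16)$-spread, so by the last paragraph of the proof it cannot be sampled with $e^{n^{1/3}}$ calls. Conversely, given a membership test for a covering set $\cS$, the proof of Theorem~\ref{t-ancrr} uses the existence of a rounding only at the point being rounded.
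\end{remark}

\end{document}
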